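# Graph selection under hierarchical hyper inverse Wishart priors

Claude

*Autonomous unpublished manuscript*

## Summary

We determine which graph a decomposable graphical Gaussian model selects when the degrees of freedom and the scale of its hyper inverse Wishart prior are learned from the data. There are $n$ standardised observations on $p$ variables, with $n$ at most polynomial in $p$, and $s=o(p/\log p)$ variables have a neighbour in the true graph. The true model is well conditioned, its edges have strengths bounded away from zero and compatible signs, and the powers of its graph are decomposable, as for a forest. The graph prior bounds the degrees and penalises each edge by a large fixed power of $p$.

With fixed hyperparameters, the graph is recovered whenever $n/\log p\to\infty$. With fixed gamma hyperpriors and a spherical scale matrix, the threshold rises to $p^2/(s^2\log p)$. As $n$ decreases from this value towards $p/s$, the posterior concentrates successively on the square, the cube and the higher powers of the true graph, as far as the degree bound permits. We find the order of each transition. The same happens with an intraclass scale matrix when the truth is a forest with negative edge correlations.

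For intraclass scale matrices we also show that no prior on graphs restores consistency when $n=o(p)$. Finally, a separate scale-invariant prior for the scale of each variable restores the logarithmic sample size, under any fixed hyperprior on $[1,\infty)$ for the degrees of freedom.

*Some key words:* Bayesian model selection; Decomposable graph; Graph power; Hierarchical prior; Posterior inconsistency; Shrinkage.

## 1. Hierarchical graphical models

### 1·1. *Introduction*

This paper concerns the effect of learning hyperparameters on inference about a conditional independence graph. The hyper inverse Wishart law of Dawid & Lauritzen (1993) has two hyperparameters, the degrees of freedom $\alpha$ and the scale matrix $\Phi$. The posterior over graphs is sensitive to both. Giudici & Green (1999) therefore made them random, and shared them among all graphs. In small examples they found less sensitivity and a tendency to select more edges.

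Armstrong et al. (2009) and Donnet & Marin (2012) also learn the scale from the data. The consistency theory has developed for prescribed degrees of freedom: see Fitch et al. (2014) for fixed dimension, and Niu et al. (2021) and Lee & Cao (2021) for increasing dimension. Sarkar et al. (2023) study estimation under scale mixtures of inverse Wishart laws, without graph selection. We know of no previous high-dimensional selection theory with $\alpha$ and $\Phi$ both learned.

Two ingredients of our analysis are familiar. A single inverse Wishart parameter controls the dispersion of both variances and correlations (Barnard et al., 2000), and shrinking a covariance matrix distorts its partial correlations (Bernal et al., 2021). We show how they interact. Every isolated standardised variable supplies evidence for a large $\alpha$. The resulting shrinkage creates partial correlations where there were none, and the posterior reports them as edges. For a graph with two edges, the sample size beyond which recovery is assured can rise from order $\log p$ to order $p^2/\log p$.

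After some preliminaries, § 2 identifies the selected graph. In § 3 we prove an obstruction that applies to arbitrary priors on graphs, and give a hierarchical model that selects consistently. Proofs are in the Appendix.

### 1·2. *Background on decomposable models*

We identify a graph $g$ on $\{1,\ldots,p\}$ with its edge set, so that $|g|$ counts edges. A decomposable graph has a numbering in which the earlier neighbours of each vertex $v$, its parents $P=P_v$, form a complete set. For a symmetric matrix $M$ that is positive definite on the cliques, write
$$M_{v\cdot P}=M_{vv}-M_{vP}M_P^{-1}M_{Pv},\qquad \det\nolimits_gM=\prod_vM_{v\cdot P}.$$
The completion of $M$ agrees with $M$ on the diagonal and on $g$, and its inverse vanishes elsewhere. That inverse is
$$\sum_{A\in\mathscr C}(M_A^{-1})^{[0]}-\sum_{A\in\mathscr S}(M_A^{-1})^{[0]},\tag{1}$$
where $\mathscr C$ and $\mathscr S$ list the cliques and separators, and $[0]$ denotes padding with zeros. The completion has determinant $\det_gM$. This is the largest determinant of any positive definite matrix with the prescribed entries (Grone et al., 1984; Lauritzen, 1996).

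The power $g^D$ joins distinct vertices whose distance in $g$ is at most $D$. Thus $g^0=\emptyset$, while $g^\infty$ makes each connected component complete.

### 1·3. *Prior distributions and sampling assumptions*

The data $x$ are $n$ independent zero-mean Gaussian vectors with correlation matrix $R$. Let $K=R^{-1}$ have graph $g_0$, and let $s$ be the number of non-isolated vertices of $g_0$. Unless stated otherwise, each variable is rescaled to have sum of squares $n$. The sum-of-products matrix is then $S=n\hat R$, where $\hat R$ is the sample correlation matrix about zero. The fitted model is
$$X\mid\Sigma\sim N_p(0,\Sigma),\qquad \Sigma\mid g,\alpha,\Phi\sim\mathrm{HIW}_g(\alpha,\Phi),\qquad \Phi=\tau\{\rho J+(1-\rho)I\},\tag{2}$$
where $J$ is the matrix of ones. We denote the posterior by $\Pi$.

We consider two hyperpriors. In both, $g,\alpha,\tau$ and $\rho$ are independent, and $\alpha$ and $\tau$ have gamma distributions not depending on $n$ or $p$. The *spherical* hyperprior sets $\rho=0$. The *intraclass* hyperprior makes $\rho$ uniform on $(-1/(p-1),1)$. It includes that of Giudici & Green (1999, § 2·2), with their $d=2$ and their gamma parameters held fixed.

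Write $a\ll a'$ when $a/a'\to0$, and $a\asymp a'$ when the ratio is bounded above and away from zero. Except in § 3·1, we let $p\to\infty$ and assume the following, for fixed $\lambda>1$, $b$ and $\Delta$.

*Condition* 1. The eigenvalues of $K$ lie in $[\lambda^{-1},\lambda]$, and $|K_{ij}|\ge\lambda^{-1}$ on $g_0$. After changing the signs of some variables, all off-diagonal elements of $K$ are nonpositive. All powers of $g_0$ are decomposable.

*Condition* 2. We have $\log p\ll n\le p^b$.

*Condition* 3. Call a graph admissible if it is decomposable with maximum degree at most $\Delta$. The graph $g_0$ is admissible, and the prior is $\pi(g)\propto p^{-\kappa|g|}$ on admissible graphs. The constant $\kappa$ is sufficiently large in terms of $\lambda,b$ and $\Delta$.

Every forest satisfies the requirements on signs and powers; a breadth-first numbering shows that its powers are decomposable. Band graphs with positive partial correlations also satisfy them.

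## 2. The selected graph

### 2·1. *A non-hierarchical model*

Suppose first that $\rho=0$ and that $\alpha$ and $\tau$ are given. The marginal likelihood depends on the data through
$$M=wI+(1-w)\hat R,\qquad w=\tau/(\tau+n).$$
Both $I$ and $R$ are Markov with respect to $g_0$, but their weighted average generally is not. It gives vertices at distance $k$ a partial correlation of order $(1-w)w^{k-1}$. The evidence for joining them is measured by
$$\mathscr E_k=n(1-w)w^{2k-2}.$$

**Proposition.** *Assume Conditions 1–3. Let $\rho=0$, $\alpha\ge1$, $\tau\ge1$ and $\frac12\le(\alpha+n)/(\tau+n)\le2$. Let $0\le D\le\Delta$, with $g_0^D$ admissible. Suppose that*

(i) *$D=0$ or $\mathscr E_D\gg\log p$;*

(ii) *$\mathscr E_{D+1}\le\log p$ or $g_0^D=g_0^\infty$.*

*Then $\Pi(g_0^D\mid x,\alpha,\tau)\to1$ in probability, uniformly over sets of hyperparameters on which these requirements hold uniformly.*

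In particular, $g_0$ is recovered for any fixed $\alpha,\tau\ge1$. It is also recovered under any hyperprior, independent of $g$, supported on $\rho=0$, $1\le\alpha\le n$ and $1\le\tau\le(n\log p)^{1/2}$.

### 2·2. *A hierarchical model*

Now let the hyperparameters be learned. Put $h=p/s$ and
$$n_1=\infty,\qquad n_k=h\Big(\frac h{\log p}\Big)^{1/(2k-3)}\quad(k\ge2),\qquad n_*=p^{1/3}(\log p)^{2/3}.$$

**Theorem 1.** *Assume Conditions 1–3 and $2\le s\ll p/\log p$. Under the spherical hyperprior, the following limits hold in probability.*

(a) *If $1\le D\le\Delta$, $g_0^D$ is admissible and $n_{D+1}\ll n\ll n_D$, then $\Pi(g_0^D\mid x)\to1$. When $g_0^D=g_0^\infty$, it suffices that $h\ll n\ll n_D$.*

(b) *If $g_0^\infty$ is admissible and $n_*\ll n\ll h$, then $\Pi(g_0^\infty\mid x)\to1$.*

(c) *If $n\ll\min(n_*,h)$, then $\Pi(\emptyset\mid x)\to1$.*

*Part* (a) *also holds under the intraclass hyperprior if $g_0$ is a forest whose edge correlations are all negative.*

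The proof shows that the posterior concentrates where $\tau/\alpha$ is close to one, with $\alpha\asymp h$ in (a) and $\alpha\asymp(np)^{1/2}$ in (b) and (c). The final transition, from $g_0^2$ to $g_0$, occurs at $n_2=p^2/(s^2\log p)$. The restriction $s\ll p/\log p$ says exactly that this is of larger order than $\log p$.

As an example, let five variables form a Markov chain with fixed nonzero edge correlations, and let the others be independent. Table 1 gives the result for $\Delta\ge4$. For instance, with $n=p^{3/2}$ observations the posterior becomes certain of three false edges.

Table 1. *Graph selected under the spherical hyperprior, for a five-vertex chain and $n=p^\gamma$*

| Range of $\gamma$ | Selected graph | Number of edges |
|---|---|---|
| $0<\gamma<1/3$ | $\emptyset$ | 0 |
| $1/3<\gamma<6/5,\ \gamma\ne1$ | $g_0^4=g_0^\infty$ | 10 |
| $6/5<\gamma<4/3$ | $g_0^3$ | 9 |
| $4/3<\gamma<2$ | $g_0^2$ | 7 |
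| $\gamma>2$ | $g_0$ | 4 |

*Remark.* Giudici & Green (1999, § 2·1) warned that the range of $\rho$ is asymmetric about zero. This asymmetry produces the last assertion of Theorem 1. Negative associations push $\rho$ against its lower limit, where $\Phi$ is almost spherical.

## 3. Modifying the prior

### 3·1. *Arbitrary priors within the intraclass model*

One might hope to offset the false edges by a better prior on graphs. We now show that this can be impossible. Conditions 1–3 are not assumed here.

Let all variances be one, and let $R_\delta$ have nonzero correlations
$$r_{12}=r_{23}=\tfrac14+\tfrac14,\qquad r_{13}=\tfrac14-\delta.$$
Thus $r_{12}=r_{23}=1/2$. Apart from isolated vertices, the graph is a path $g_{\rm P}$ for $\delta=0$ and a triangle $g_{\rm T}$ for $0<\delta\le1/20$.

**Theorem 2.** *Fix $0<\delta\le1/20$, and let $n\to\infty$, with $p=p_n\ge3$.*

(a) *Give $(g,\alpha,\tau,\rho)$ in* (2) *any proper joint prior, possibly depending on $n$ and $p$. The data may be raw or standardised. Put*
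$$\mathscr A=\{\tau\ge20\delta n,\ \tau\rho\ge-n/20\}.$$
*If $\Pi(g_{\rm P}\mid x)\to1$ in probability under $R_0$, then $\Pi(g=g_{\rm T},\mathscr A\mid x)\to0$ in probability under $R_\delta$.*

(b) *Under the intraclass hyperprior, with standardised data and $n\ll p$, no sequence of graph priors makes the posterior concentrate on the true graph under both $R_0$ and $R_\delta$.*

The second inequality in $\mathscr A$ is automatic when $\rho\ge0$. For such priors, consistent selection at both distributions forces $w<20\delta$, with posterior probability tending to one under $R_\delta$. The ability to detect one weak edge therefore limits the strength that all $p$ variables can borrow from $\Phi$.

### 3·2. *A model with separate scales*

In Theorem 1, isolated variables determine how strongly the edges are shrunk. To prevent this, take
$$\Phi=\operatorname{diag}(\tau_1,\ldots,\tau_p),\qquad \pi(d\tau_1,\ldots,d\tau_p)=\prod_vd\tau_v/\tau_v,\tag{3}$$
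independently of $g$ and $\alpha$. Huang & Wand (2013) mix over a diagonal scale matrix for the complete graph, with proper mixing distributions. The choice (3) makes the integrated likelihood of an isolated variable exactly independent of $\alpha$.

The improper factor is common to all graphs, and the graph posterior is invariant to rescaling the variables. Given $(\alpha,\Phi)$, the priors are still compatible hyper inverse Wishart laws. The local graph and covariance updates of Giudici & Green (1999) therefore remain available.

**Theorem 3.** *Assume Conditions 1–3, with no restriction on $s$. Use* (3), *and give $\alpha$ any fixed probability distribution on $[1,\infty)$. Then the posterior is proper with probability tending to one, and $\Pi(g_0\mid x)\to1$ in probability.*

### 3·3. *Scope of the results*

The numerical examples of Giudici & Green (1999) use a uniform graph prior and gamma parameters that change with $p$. Those choices are covered by Theorem 2(a), but not by Theorem 1. We have not treated their unstructured Wishart hyperprior, the behaviour at the transition points, or the limiting graph under the intraclass hyperprior when associations are positive.

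## Appendix

### *Two forms of the marginal likelihood*

The positive constants $c$ and $C$ may change from line to line, but do not depend on $\kappa$. Except in the proof of Theorem 2, we work on the event
$$\max_{i,j}|\hat R_{ij}-R_{ij}|\le\varepsilon=C(\log p/n)^{1/2}.$$
Its probability tends to one, by Bernstein's inequality and a union bound. On this event, principal submatrices of $\hat R$ of order at most $\Delta+1$ have eigenvalues in $[(2\lambda)^{-1},2\lambda]$ for large $p$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

Let $B=\Phi+S$ and $d=|P_v|$. The clique formula of Dawid & Lauritzen (1993) gives the marginal likelihood, up to a factor depending only on $n$ and $p$, as
$$m_g=\prod_v(2e)^{n/2}\frac{\Gamma\{(\alpha+d+n)/2\}}{\Gamma\{(\alpha+d)/2\}}\Big(\frac{|\Phi_P|}{|B_P|}\Big)^{1/2}\frac{\Phi_{v\cdot P}^{(\alpha+d)/2}}{B_{v\cdot P}^{(\alpha+d+n)/2}}.\tag{A1}$$
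The factor for an isolated standardised variable with scale $t$ is
$$e^{-L(\alpha,t)}=\Big(\frac{2e}n\Big)^{n/2}\frac{\Gamma\{(\alpha+n)/2\}}{\Gamma(\alpha/2)}\Big(\frac t{t+n}\Big)^{\alpha/2}\Big(\frac n{t+n}\Big)^{n/2}.$$
The remainder in Stirling's formula for $\log\Gamma(z)$ has derivative between $-1/(12z^2)$ and $0$. Hence
$$2L(\alpha,t)=\log(1+n/\alpha)+H(\alpha,t)+r,\qquad0\le r\le\frac n{3\alpha(\alpha+n)},\tag{A2}$$
where, with $\psi(y)=y-1-\log y$,
$$H(\alpha,t)=\alpha\psi\Big\{\frac{t(\alpha+n)}{\alpha(t+n)}\Big\}+n\psi\Big(\frac{\alpha+n}{t+n}\Big).$$
We have
$$c\min(\alpha,n)\min\{1,\log^2(t/\alpha)\}\le H(\alpha,t)\le(t-\alpha)^2/t.\tag{A3}$$
The lower bound holds because the two arguments of $\psi$ have ratio $t/\alpha$. For the upper bound, $H/(\alpha+n)$ is the Kullback–Leibler divergence between Bernoulli laws with means $\alpha/(\alpha+n)$ and $t/(t+n)$, and is at most their chi-squared divergence.

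For the first form of $m_g$, put $\hat\beta=S_P^{-1}S_{Pv}$ and $\beta_\Phi=\Phi_P^{-1}\Phi_{Pv}$. Completing the square gives $B_{v\cdot P}=\Phi_{v\cdot P}+S_{v\cdot P}+q_v$, where
$$q_v=\min_\beta\{(\beta-\beta_\Phi)'\Phi_P(\beta-\beta_\Phi)+(\beta-\hat\beta)'S_P(\beta-\hat\beta)\}.$$
Consequently, with $\Lambda_g=(\det_g\hat R)^{-n/2}$,
$$m_g=\Lambda_g\prod_v(|\Phi_P|/|B_P|)^{1/2}e^{-L_v-Q_v}\le\Lambda_g\prod_ve^{-L_v-Q_v}.\tag{A4}$$
Here
$$t_v=\frac{\Phi_{v\cdot P}}{\hat R_{v\cdot P}},\qquad L_v=L(\alpha+d,t_v),\qquad Q_v=\frac{\alpha+d+n}2\log\Big(1+\frac{q_v}{\Phi_{v\cdot P}+S_{v\cdot P}}\Big).$$
Both $L_v$ and $Q_v$ are nonnegative.

For the second form, let $\Psi$ and $M$ be the correlation matrices corresponding to $\Phi$ and $B$. Under (2), $M=w\Psi+(1-w)\hat R$. Then
$$m_g=m_\emptyset F_g(\det\nolimits_g\Psi)^{\alpha/2}(\det\nolimits_gM)^{-(\alpha+n)/2},\tag{A5}$$
where $F_g=\prod_vf(P_v\cup\{v\})/f(P_v)$ and
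$$f(A)=\Big(\frac{|\Phi_A|}{|B_A|}\Big)^{(|A|-1)/2}\prod_{j=0}^{|A|-1}\frac{\Gamma\{(\alpha+j+n)/2\}\Gamma(\alpha/2)}{\Gamma\{(\alpha+j)/2\}\Gamma\{(\alpha+n)/2\}}.$$

Suppose that $\alpha\ge1$ and that $\Phi$ is diagonal with entries at least $p^{-8}$. Then $|\log f(A)|\le C\log p$ for $|A|\le\Delta+1$. By Möbius inversion, write $\log f(A)=\sum_{A'\subseteq A}u(A')$. Thus $\log F_g$ is the sum of $u(A)$ over the complete sets of $g$. Each edge of an admissible graph lies in at most $2^\Delta$ complete sets. For admissible $g$ and $g'$, therefore,
$$|\log F_g-\log F_{g'}|\le C|g\triangle g'|\log p,\tag{A6}$$
where $\triangle$ denotes symmetric difference.

### *Two lemmas*

**Lemma 1.** *Let $g_*$ be admissible. Let $K^\circ$ have eigenvalues in $[\lambda^{-1},\lambda]$, with off-diagonal entries zero outside $g_*$ and of modulus at least $\zeta$ on $g_*$. Let $M$ be symmetric, with every entry of $M-(K^\circ)^{-1}$ at most $\eta$ in modulus. Suppose that $\eta\to0$ and, unless $g_*$ is empty, that $\eta/\zeta\to0$.*

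*Then the inverse $K^*$ of the $g_*$-completion of $M$ satisfies $\|K^*-K^\circ\|\le C\eta$. For every admissible $g$ and $z=o(1)$,*
$$\log\frac{\det_g\{M+z(J-I)\}}{\det_{g_*}M}\ge c\zeta^2|g_*\setminus g|-C\eta^2|g\setminus g_*|+z\sum_{i\ne j}K^*_{ij}-Cz^2(|g|+|g_*|).$$

*Proof.* Apply (1) to $M$ and to $(K^\circ)^{-1}$. Each vertex lies in boundedly many cliques and separators, all of bounded size. The absolute row sums of $K^*-K^\circ$ are thus $O(\eta)$, proving the first assertion. It follows that $M^*=(K^*)^{-1}$ differs from $M$ by $O(\eta)$ in each entry.

Define $X=X_1+X_2+zY$ as follows. The matrix $X_1$ equals $M-M^*$ on $g\setminus g_*$. The matrix $X_2$ has entries $\theta\zeta\operatorname{sign}(K^*_{ij})$ on $g_*\setminus g$, where $\theta>0$ is a small constant. Both vanish elsewhere, and $Y$ is the adjacency matrix of $g\cup g_*$.

The degree bound gives $\|K^*\|\,\|X\|\le1/2$. Hence $M^*+X$ is positive definite. It agrees with $M+z(J-I)$ on the diagonal and on $g$. By the maximum determinant property, and since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, the required logarithm is at least
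$$\operatorname{tr}(K^*X)-C\|X\|_F^2.$$
Now $\operatorname{tr}(K^*X_1)=0$ and $\operatorname{tr}(K^*X_2)\ge\theta\zeta^2|g_*\setminus g|$, while
$$\|X\|_F^2\le C\{\eta^2|g\setminus g_*|+\theta^2\zeta^2|g_*\setminus g|+z^2(|g|+|g_*|)\}.$$
Taking $\theta$ small enough completes the proof. □

Apply Lemma 1 with $M=\hat R$, $K^\circ=K$ and $z=0$. Since $n\gg\log p$ and $\kappa$ is large,
$$\pi(g)\Lambda_g\le\pi(g_0)\Lambda_{g_0}p^{-3|g\triangle g_0|}e^{-U_g},\qquad U_g=\tfrac12\kappa|g\setminus g_0|\log p+cn|g_0\setminus g|.\tag{A7}$$
We shall also use the fact that, for any $g_*$,
$$\sum_{g\ne g_*}p^{-3|g\triangle g_*|}\le(1+p^{-3})^{p^2}-1=o(1).\tag{A8}$$

**Lemma 2.** *In an admissible graph, suppose that a parent $j$ of $v$ is adjacent to $v$ in $g_0$. Then $\hat\beta_j$ has the sign of $-K_{vj}$, and $|\hat\beta_j|\ge c$.*

*Proof.* Change signs so that the off-diagonal entries of $K$ are nonpositive. Let $T$ be the complement of $P\cup\{v\}$. Expanding in powers of $\lambda I-K_T$ shows that $K_T^{-1}$ has nonnegative entries. The inverse of $R_{P\cup\{v\}}$ therefore has $(v,j)$ entry
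$$K_{vj}-K_{vT}K_T^{-1}K_{Tj}\le-\lambda^{-1},$$
and its $(v,v)$ entry is at most $\lambda$. The population regression coefficient is thus at least $\lambda^{-2}$. The sample coefficient differs from it by $O(\varepsilon)$. □

### *Proof of the Proposition*

Put $N=\lambda I-K$ and $u=1-w+w\lambda$. Then
$$\{wI+(1-w)R\}^{-1}=\frac\lambda uI-(1-w)\sum_{k\ge1}\frac{w^{k-1}}{u^{k+1}}N^k.\tag{A9}$$
The series converges because $w\|N\|/u\le1-\lambda^{-2}$.

Let $g_*=g_0^D$. Obtain $K^\circ$ by retaining the terms with $k\le D$, or by retaining all terms if $g_*=g_0^\infty$. It vanishes off $g_*$ and the diagonal. Its eigenvalues lie in $[\lambda^{-1},\lambda]$, since $N$ is positive semidefinite. The omitted terms have norm at most $C(1-w)w^D$.

After the sign changes in Condition 1, $N$ has nonnegative entries, so there is no cancellation between paths. For vertices at distance $k$, we have $(N^k)_{ij}\ge\lambda^{-k}$. We may therefore take
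$$\zeta=c(1-w)w^{D-1},\qquad\eta=C(1-w)(\varepsilon+w^D)$$
in Lemma 1. The term $w^D$ is omitted if $g_*=g_0^\infty$, and $\zeta$ is not needed if $D=0$.

Since $(\alpha+n)(1-w)\asymp n$, assumptions (i) and (ii) give
$$(\alpha+n)\eta^2\le C\log p,\qquad(\alpha+n)\zeta^2\ge c\mathscr E_D\gg\log p.$$
The requirements on $\eta$ in Lemma 1 follow. Combining that lemma with (A5) and (A6),
$$\log\frac{\pi(g)m_g}{\pi(g_*)m_{g_*}}\le(C-\kappa)|g\setminus g_*|\log p+\{(C+\kappa)\log p-c\mathscr E_D\}|g_*\setminus g|.\tag{A10}$$
For large $p$, this is at most $-4|g\triangle g_*|\log p$. Now apply (A8). □

### *Proof of Theorem 1*

Let $Z$ be $\sum_g\pi(g)m_g$ integrated over the hyperprior, and put $V=U_g+\sum_v(L_v+Q_v)$. By (A4), (A7) and (A8), for every $y>0$,
$$Z\ge\pi(g_0)\Lambda_{g_0}e^{-V_0}\quad\text{implies}\quad\Pi(V>V_0+y\mid x)\le2e^{-y}.\tag{A11}$$
To bound $Z$ below, we use the set
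$$\mathscr B(a)=\{a\le\alpha\le a+1,\ |\tau-\alpha|\le1/p,\ 0\le\rho\le1/p\}\qquad(a\ge2).$$
It has hyperprior probability at least $p^{-3}e^{-Ca}$. On it, (A2) and (A3) give
$$pL(\alpha,\tau)\le\tfrac12p\log(1+n/a)+\frac{pn}{a(a+n)}+1.\tag{A12}$$

*The hyperparameters when $n\gg h$.* This covers part (a), since $n_{D+1}\gg h$. Take $g=g_0$ and hyperparameters in $\mathscr B(h)$. Only $s$ vertices contribute to the factors following $m_\emptyset$ in (A5). Hence $\log F_{g_0}\ge-Cs\log p$, $\alpha\log\det_{g_0}\Psi\ge-C$, and
$$|\log\det\nolimits_{g_0}M-\log\det\nolimits_{g_0}\hat R|\le Csw\le Cp/n.$$
Also $\det_{g_0}M\le1$. By (A11) and (A12), with posterior probability tending to one,
$$V\le\tfrac12p\log(n/h)+Cp.\tag{A13}$$
We show that (A13) forces $\alpha\asymp h$ and $\tau/\alpha\to1$.

First, $2L_v\ge\log\{1+n/(\alpha+\Delta)\}$, so $\alpha\ge ch$. Next, $U_g\le V$ gives
$$|g\setminus g_0|\le p/4,\qquad |g_0\setminus g|\le Cs(h/n)\log(n/h)=o(s).$$
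Since $|g_0|=o(p)$, at least $p/2$ vertices have no parents. Each contributes $L(\alpha,\tau)$ to $V$, so $H(\alpha,\tau)\le C\log p$. As $\min(\alpha,n)\gg\log p$, (A3) gives $\tau/\alpha\to1$.

Because $|g_0|\ge s/2$, at least $cs$ vertices have a $g_0$-neighbour among their parents. For each of them, Lemma 2 gives $\|\hat\beta-\beta_\Phi\|\ge c$. Indeed, $\beta_\Phi=0$ in the spherical case. In the intraclass case its entries are $\rho/\{1+(d-1)\rho\}\ge-C/p$, whereas $\hat\beta_j\le-c$.

Consider such a vertex. If $\rho\le1-(16\lambda)^{-1}$, the eigenvalues of $\Phi_P$ are at least $c\tau$. Then $q_v\ge c\min(\tau,n)$, and so $Q_v\ge c\min(\alpha,n)$. For larger $\rho$, we have $t_v\le2\lambda\tau(1-\rho^2)\le\tau/4$, and (A3) gives $H(\alpha+d,t_v)\ge c\min(\alpha,n)$. In either case,
$$V\ge\tfrac12p\log\{1+n/(\alpha+\Delta)\}+cs\min(\alpha,n).$$
With $y=\min(\alpha,n)/h$, comparison with (A13) yields $cy\le\frac12\log y+C$. Thus $y$ is bounded. Since $n\gg h$, we conclude that $\alpha\le Ch$.

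*Part* (a), *spherical case.* For these hyperparameters, $w\asymp h/n\to0$. Therefore
$$\mathscr E_1\asymp n,\qquad\mathscr E_k\asymp(n_k/n)^{2k-3}\log p\quad(k\ge2).$$
The Proposition applies uniformly and gives the result.

*Part* (a), *intraclass case.* Fix $(\alpha,\tau)$ in the range just found, and write $m_g(\rho)$ for the marginal likelihood. Let $g_*=g_0^D$, and apply Lemma 1 as in the Proposition, but with $z=w\rho$.

By (A9) and Lemma 1, $\|K^*-K\|=o(1)$. Both matrices have $O(s)$ nonzero off-diagonal entries. Negative edge correlations in a forest imply $K_{ij}\ge\lambda^{-1}$ on $g_0$. Hence
$$(\alpha+n)w\sum_{i\ne j}K^*_{ij}\asymp hs=p.$$
At least $|g|/\Delta$ vertices have a parent, so $\log\det_g\Psi\le-\rho^2|g|/\Delta$. The part of $F_g$ depending on $\rho$ is
$$\prod_v\{|\Psi_P|\Psi_{v\cdot P}^d/(|M_P|M_{v\cdot P}^d)\}^{1/2}.$$
Each numerator is at most one. The submatrices of $M$ are uniformly well conditioned, and change by $O(w|\rho|)$ from their values at $\rho=0$. Thus $\log F_g(\rho)\le\log F_g(0)+Cw|\rho||g|$.

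It follows that $\log[\pi(g)m_g(\rho)/\{\pi(g_*)m_{g_*}(0)\}]$ is at most the right side of (A10) plus
$$-\tfrac12(\alpha+n)w\rho\sum_{i\ne j}K^*_{ij}+C\alpha w\rho^2(|g|+s)+Cw|\rho||g|-\frac{\alpha\rho^2|g|}{2\Delta}.$$
As $w\to0$, the last term absorbs $C\alpha w\rho^2|g|$. Since $|g|\le Cs+|g\setminus g_*|$, what remains of the two middle terms is at most $o(p|\rho|)+|g\setminus g_*|$. Recalling that $p\rho\ge-2$, we obtain
$$\pi(g)m_g(\rho)\le Cp^{-3|g\triangle g_*|}e^{-cp\rho}\pi(g_*)m_{g_*}(0).$$
By (A8), the integral over $\rho$ of the sum over $g\ne g_*$ is $o(p^{-1})\pi(g_*)m_{g_*}(0)$.

On $0\le\rho\le1/p$, (A5) shows that $\log m_{g_*}(\rho)$ has derivative $O(sh)=O(p)$. The corresponding integral for $g_*$ is therefore at least $cp^{-1}\pi(g_*)m_{g_*}(0)$. This proves the assertion.

*Parts* (b) *and* (c). Here $\rho=0$ and $ns\ll p$. Put $a=(np)^{1/2}$. The empty graph and the set $\mathscr B(a)$ give
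$$Z\ge\pi(\emptyset)e^{-Ca}.\tag{A14}$$
As $\pi(g_0)\Lambda_{g_0}\le\pi(\emptyset)e^{Cns}$, (A11) restricts the posterior to $V\le C(ns+a)=o(p)$. There $|g|=o(p)$, and hence $L(\alpha,\tau)=o(1)$. By (A2) and (A3), $\alpha/n\to\infty$ and $\tau/\alpha\to1$.

For these hyperparameters and any admissible $g$,
$$-\log\det\nolimits_gM\le C\sum_v\|M_{Pv}\|^2\le C(1-w)^2(s+|g|\varepsilon^2),$$
because $\|R-I\|_F^2\le Cs$. Equations (A5) and (A6) now give
$$\sum_g\pi(g)m_g\le2\pi(\emptyset)\exp\{-pL(\alpha,\tau)+Csn(1-w)\}\le2\pi(\emptyset)e^{-cpn/\alpha}.$$
The last step uses $L\ge n/(4\alpha)$, $1-w\le2n/\alpha$ and $sn\ll p$.

Comparison with (A14) excludes $\alpha<c'a$ for a small constant $c'$. The exponential tail of the gamma hyperprior excludes $\alpha>C'a$ for a large constant $C'$. Hence the posterior concentrates where $\alpha\asymp a$ and, for each fixed $k\ge1$,
$$\mathscr E_k\asymp n^2/a=(n/n_*)^{3/2}\log p.$$
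Part (c) follows from the Proposition with $D=0$. In part (b), admissibility of $g_0^\infty$ implies $g_0^\infty=g_0^\Delta$, so the Proposition applies with $D=\Delta$. □

### *Proof of Theorem 2*

For (a), let $T$ consist of the raw sums of squares of all variables, together with the raw cross-products for the pairs $(1,2)$ and $(2,3)$. Let $y$ be the raw cross-product for $(1,3)$, divided by $n$. Whether or not the data are then standardised, the posterior odds
$$O(T,y)=\Pi(g=g_{\rm T},\mathscr A\mid x)/\Pi(g_{\rm P}\mid x)$$
depend only on $(T,y)$.

The marginal likelihood of the path does not involve $y$. That of the triangle involves it only through $|B_{\{1,2,3\}}|^{-(\alpha+n+2)/2}$. This increases with $B_{13}$ wherever $B_{13}B_{22}>B_{12}B_{23}$.

Choose $\xi\to0$ with $n^{1/2}\xi\to\infty$. Restrict attention to
$$\tfrac14-\delta-\xi\le y\le\tfrac14+\xi,$$
with the five entries of $T/n$ involving the first three variables within $\xi$ of their means. This event has probability tending to one under both distributions. Writing $t=\tau/n$, we have, uniformly on $\mathscr A$,
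$$n^{-2}(B_{13}B_{22}-B_{12}B_{23})\ge-\delta+t(\tfrac14-\delta)+t^2\rho(1-\rho)-o(1+t).$$
On $\mathscr A$ we have $\delta\le t/20$ and $t^2\rho(1-\rho)\ge-t/10$. The right side is therefore at least $t/20-o(1+t)>0$. Hence $O(T,y)$ is nondecreasing in $y$ over this range.

Put $y_0=1/4-\delta/2$. Under $R_0$, the hypothesis gives $O(T,y)\to0$ in probability, and $y>y_0$ with probability tending to one. Thus $O(T,y_0)\to0$ in probability under $R_0$.

The laws of $T$ under $R_0$ and $R_\delta$ are contiguous. To see this, note that its five entries involving the first three variables have the same means under both. After centring and division by $n^{1/2}$, they converge in total variation to nonsingular normal laws. This follows by applying Stirling's formula and Scheffé's lemma to the $3\times3$ Wishart density. The two limits are mutually absolutely continuous. The remaining entries of $T$ are independent of these five, with a common law.

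It follows that $O(T,y_0)\to0$ in probability under $R_\delta$ also. There $y<y_0$ with probability tending to one, so $O(T,y)\to0$. This proves (a).

For (b), work under $R_\delta$ and condition on $g=g_{\rm T}$, which removes the graph prior. With probability tending to one, (A4) gives
$$m_{g_{\rm T}}\le\exp\{Cn-(p-3)L(\alpha,\tau)\}.$$
Put $a=(np)^{1/2}$. By (A5) and (A12), the integral of $m_{g_{\rm T}}$ over $\mathscr B(a)$ is at least $e^{-Ca}$. Since $n\le a$ and $\tau$ has an exponential prior tail, the conditional posterior concentrates where $L(\alpha,\tau)\le Ca/p=o(1)$ and $\tau\le Ca$.

By (A2) and (A3), $\tau/n\to\infty$ there. Also $\tau\rho\ge-Ca/(p-1)\to0$. Hence $\Pi(\mathscr A\mid g_{\rm T},x)\to1$. By (a), consistency under $R_0$ then forces $\Pi(g_{\rm T}\mid x)\to0$ under $R_\delta$. □

### *Proof of Theorem 3*

The beta integral gives
$$\int_0^\infty e^{-L(\alpha,t)}\frac{dt}t=(2e/n)^{n/2}\Gamma(n/2)=k_n,$$
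say. This is independent of $\alpha$, and is at most one for large $n$. Since $t_v=\tau_v/\hat R_{v\cdot P}$, (A4) yields
$$\int m_g\prod_v\frac{d\tau_v}{\tau_v}\le k_n^p\Lambda_g\,E\Big\{\exp\Big(-\sum_vQ_v\Big)\Big\}.\tag{A15}$$
In this expectation the $t_v$ are independent, each distributed as $n\chi^2_{\alpha+d}/\chi^2_n$ with independent numerator and denominator. Propriety follows because $Q_v\ge0$. If $s=0$, the integral for $g_0$ equals $k_n^p$, and (A7) and (A8) finish the proof. Assume now that $s\ge2$.

*Bounding $\alpha$.* By the degree bound, we can choose at least $c|g\cap g_0|$ vertices having a $g_0$-neighbour as a parent, such that the sets $P_v\cup\{v\}$ are disjoint. The corresponding $Q_v$ are independent in (A15).

For each such set, chi-squared tail bounds put all its $t_u$ in $[\alpha/4,4\alpha]$, except with probability $Ce^{-c\min(\alpha,n)}$. When they lie in this interval, Lemma 2 gives $Q_v\ge c\min(\alpha,n)$. Thus
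$$E(e^{-Q_v})\le Ce^{-c\min(\alpha,n)}.$$
Combine this with (A7), (A8) and $|g_0|\ge s/2$. For a constant $C_1$, the unnormalised posterior mass of $\alpha>C_1\log p$ is then at most
$$2k_n^p\pi(g_0)\Lambda_{g_0}p^{-cC_1s}.$$

For a lower bound on the total mass, take $g=g_0$ and restrict $\alpha$ to a bounded set of positive prior probability. Restrict $\tau_v$ to $[1,2]$ at the $s$ non-isolated vertices. At each of these, $L_v+Q_v=O(\log p)$ and $|\Phi_P|/|B_P|\ge p^{-C}$. Integrating the other scales gives total mass at least $k_n^p\pi(g_0)\Lambda_{g_0}p^{-Cs}$. For large $C_1$, the posterior therefore concentrates on $\alpha\le C_1\log p$.

*Bounding the scales.* In (A1), the factors involving $\Phi$ alone contribute the power $\tau_v^{(\alpha+\deg v)/2}$. The logarithms of $|B_{P_u}|$ and $B_{u\cdot P_u}$ have derivatives in $\tau_v$ between $0$ and $C/n$. At most $\Delta+1$ vertices $u$ contribute. Moreover,
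$$\partial\log B_{v\cdot P}/\partial\tau_v=1/B_{v\cdot P}\ge1/(\tau_v+n).$$
For $1\le\alpha\le C_1\log p$, whatever the graph and the other scales, we obtain
$$\frac12-C\tau_v\le\frac{\partial\log m_g}{\partial\log\tau_v}\le\frac{\alpha+\Delta}2-\frac{n\tau_v}{2(\tau_v+n)}.$$
The conditional log density of $\log\tau_v$ thus has slope at least $1/4$ when $\tau_v\le c$. It has slope at most $-2\log p$ when $\tau_v\ge C_2\log p$, for a large constant $C_2$. Consequently,
$$p^{-8}\le\tau_v\le e^2C_2\log p$$
except with conditional probability $O(p^{-2})$. A union bound makes these inequalities simultaneous over all vertices.

*Selecting the graph.* For hyperparameters in the range now obtained, $\Psi=I$ and $\max_{i,j}|M_{ij}-R_{ij}|\le2\varepsilon$. Apply Lemma 1 with $K^\circ=K$, $g_*=g_0$ and $z=0$. Together with (A5) and (A6), it gives
$$\pi(g)m_g\le p^{-3|g\triangle g_0|}\pi(g_0)m_{g_0}$$
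uniformly over that range. The conclusion follows from (A8). □
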